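# Sharp Width–Dimension Tradeoffs for $d$-max-decreasing Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hasan et al. (2021) introduced $d$-max-decreasing neural networks and proved that, in fixed dimension $d$, networks of width $n$ approximate every Pickands dependence function at the rate $n^{-1/2}$. We study the best worst-case error $E(n,d)$ jointly in width and dimension. Writing $E(n,d)=B^{d-1}n^{-d/(d-1)}$, we prove that $B$ is of order $\min\{d,1+(\log n)/d\}$ for all $n$ and $d$, with absolute constants. Whenever this quantity diverges, we obtain the exact asymptotics of $B$ from an explicit variational formula. The formula interpolates between $e\log n/(\pi d)$ and $d/\pi$. For narrower networks, with $n\ge d$ and $\log n=o(d)$, the error is $\sqrt d\,n^{-1/2+o(1)}$. The parametric exponent $1/2$ can be improved if and only if $d=O(\log n)$.

## 1 Introduction

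Assessing the risk of simultaneous floods, storms or financial losses requires a model for the joint extremes of many variables. Such a model must satisfy strong shape constraints to define a probability distribution. Hasan et al. (2021) built these constraints into an architecture, the $d$MNN, and applied it in dimensions up to 1024.

Their approximation theorem fixes the dimension and samples the weights from the spectral measure of the target. The error, multiplied by $\sqrt n$, then converges to a Gaussian process. This leaves open how much better well-chosen weights can do, and how the answer changes with the dimension. We address both questions.

### Background: Pickands Functions

Let $\Delta$ be the unit simplex in $\mathbb R^d$, with $d\ge2$, and let $\|\cdot\|$ be the supremum norm on $\Delta$. For $\theta\in[0,\infty)^d$, we call $f_\theta(x)=\max_k\theta_kx_k$ a *neuron*.

**Definition 1 (Pickands function).** A Pickands dependence function is a function
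$$A(x)=\int_\Delta f_\theta(x)\,d\Lambda(\theta),\qquad x\in[0,\infty)^d,$$
where the spectral measure $\Lambda\ge0$ satisfies $\int\theta_k\,d\Lambda=1$ for all $k$.

Thus $A$ is homogeneous, $A(\mathbf e_k)=1$ and $\Lambda(\Delta)=d$. The extreme value copulas are exactly the functions $\exp(-A(-\log u_1,\dots,-\log u_d))$.

**Related Work.** Discrete spectral measures form a dense class (Fougères et al., 2013). The grid discretization of Gudendorf and Segers (2012) has error $O_d(n^{-1/(d-1)})$, and Theorem 2 of Hasan et al. (2021) gives $O_d(n^{-1/2})$.

The strongest upper bounds we know from the literature come from neighboring fields. Each function $\theta\mapsto1-f_\theta(w)$ is an average of indicators of anchored boxes. The discrepancy bound of Aistleitner et al. (2018) therefore gives error $O_d((\log n)^{d-1/2}/n)$. In high dimension, sparsification of sums of norms (Jambulapati et al., 2023) gives $\sqrt{d/n}$ up to logarithms. Reis and Rothvoss (2026) removed the logarithms for zonotopes. Related lower bounds concern cut sparsifiers (Andoni et al., 2014), boxes in high dimension (Chazelle and Lvov, 2001; Dick, 2026), and the star discrepancy of the worst measure in fixed dimension (Ullrich, 2026).

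Our proofs draw on several known ideas. Pruning by partial coloring and chaining follows work on zonoids by Matoušek (1996) and Siegel (2023). The use of factorization norms, tensor powers of triangular matrices and Cauchy–Binet follows Matoušek et al. (2020). Our recursions are forms of divide-and-conquer for dominance (Bentley, 1980; Chan, 2015). The volume argument combines ideas of Lovász et al. (1986) and Warren (1968).

**Our Contributions.**

1. We give upper and lower bounds, valid for all $n$ and $d$, that determine $E(n,d)^{1/(d-1)}$ up to an absolute constant.
2. We determine this quantity up to a factor $1+o(1)$ whenever $d\to\infty$ and $d=o(\log n)$.
3. We prove that no choice of weights improves the exponent of random sampling when $d/\log n\to\infty$.
4. We prove that the exponent does improve whenever $d=O(\log n)$, however large the implied constant.

## 2 Approximation in Every Width and Dimension

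Throughout, $c,C>0$ are absolute constants that may change between occurrences. Logarithms are natural, $[q]=\{1,\dots,q\}$, and
$$m=d-1,\qquad t=\frac{\log n}{m}.$$

### 2.1 The Networks and Their Error

A composition of $d$MNN layers is again a single layer, because
$$\max_k\Theta_{jk}\max_i\Theta'_{ki}w_i=\max_i\Big(\max_k\Theta_{jk}\Theta'_{ki}\Big)w_i.$$
After absorbing the averaging factor into the weights, we may therefore use the following definition for any depth, with $n$ the width of the last layer.

**Definition 2 (Admissible network).** An admissible $d$MNN of width $n$ is a function
$$A_\theta(x)=\sum_{i=1}^nf_{\theta_i}(x)+\sum_{k=1}^d\Big(1-\sum_{i=1}^n\theta_{ik}\Big)x_k,\qquad\theta_{ik}\ge0,\quad\sum_i\theta_{ik}\le1.$$
Its best worst-case error is $E(n,d)=\sup_A\inf_\theta\|A-A_\theta\|$, where $A$ ranges over Pickands functions.

Every admissible network is a Pickands function, so the final maximum with $\max_kx_k$ in the original architecture is inactive. The constraint $\sum_i\theta_{ik}\le1$ cannot simply be dropped. With the single neuron $(2,2,0)$, the homogeneous extension of the original architecture equals $2$ at $(1,0,1)$ and $1$ at $(1,1,1)$, so it is not monotone.

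Clearly $E\le1$, and $E$ is nonincreasing in $n$. It is nondecreasing in $d$: extend a target by a linear term in a new coordinate, and restrict any approximant to the original face.

### 2.2 Wide Networks

For $s,z\ge0$, define
$$W(s,z)=\inf_{\alpha\in\mathbb R}\int_{-s}^ze^{\alpha u}\,du,\qquad\Psi_d(t)=\max_{z\ge0}e^{-z/d}\,W(t,z).$$

**Theorem 1 (Width–Dimension Law).** *Let $n\ge1$, $d\ge2$ and $\kappa=\min\{d,1+t\}$. Define $B$ by*
$$E(n,d)=B^{\,d-1}\,n^{-d/(d-1)}.$$
*Then*
$$c\kappa\le B\le C\kappa\qquad\text{and}\qquad\Big|B-\frac{\Psi_d(t)}{\pi}\Big|\le C\sqrt\kappa .$$
*In particular, as $d\to\infty$,*
$$B\sim\frac{e\log n}{\pi d}\quad\text{if }d\ll\log n\ll d^2,\qquad\qquad B\sim\frac d\pi\quad\text{if }\log n\gg d^2.$$

*Intuition of proof.* A partial derivative of a neuron is a multiple of an orthant indicator in $m$ ratio coordinates. On a grid with $q$ values per coordinate, these indicators form the $m$-th tensor power of a triangular matrix with normalized singular values close to $1/(\pi j)$. For $q=e^{t+z}$, the $n$-th singular value of the tensor power is roughly $(W(t,z)/\pi)^m/n$. Integrating the derivative over one grid step contributes a factor $1/q=e^{-z}n^{-1/m}$. The worst resolution $z$ determines the error. Appendices B.1–B.3 and C.1–C.2 contain the proof.

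For fixed $d$, the error is thus of order $n^{-d/(d-1)}$. The main content of Theorem 1 is its uniformity in $d$. As $n\to\infty$, the factor in front of this power is $(d/\pi)^de^{O(\sqrt d)}$, and its base $d/\pi$ is reached only when $\log n\gg d^2$.

### 2.3 Narrow Networks

When $t$ is bounded, Theorem 1 leaves a factor $e^{O(d)}$ undetermined. The next result treats this range.

**Theorem 2 (The Parametric Range).** *There is an absolute $t_0>0$ such that the following hold for $n\ge d\ge2$.*

*(a) $E(n,d)\le C\sqrt{d\log d/n}$.*

*(b) If $t\le t_0$, then $E(n,d)\ge\sqrt{d/n}\;n^{-C/\log(1/t)}$.*

*(c) If $0<\tau\le\min\{t,1/2\}$, then $E(n,d)\le d^C\,n^{-1/2-c\tau/\log^2(1/\tau)}$.*

*Intuition of proof.* Part (a) is a standard sampling estimate, included for comparison. For (b), we use the model in which all groups of $r$ coordinates are equally likely to be extreme together. An accurate network must put nearly all its mass on groups of size $r$, and each neuron supplies at most one such group. For (c), we partition the dominance relation into rectangles at a very small cost per coordinate. The proofs are in Appendices B.4, B.5 and C.3.

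**Corollary 3 (Threshold).** *Consider any sequence with $n\to\infty$ and $2\le d\le n$, and write $E(n,d)=\sqrt d\,n^{-\rho}$. Then $\liminf\rho\ge1/2$, and*
$$\rho\to\tfrac12\iff\frac d{\log n}\to\infty,\qquad\qquad\liminf\rho\ge1\iff\frac d{\log n}\to0.$$

*Proof.* The first claim is Theorem 2(a). Pass to a subsequence on which $t$ converges in $[0,\infty]$. If $t\to0$, Theorem 2(b) gives $\rho\to1/2$. If $t\to\infty$, then $B^m\le(Ct)^m=n^{o(1)}$, so $\liminf\rho\ge1$.

In the remaining case $d=n^{o(1)}$, and Theorem 2(c) gives $\liminf\rho>1/2$. Fix a large constant $K>\lim t$, and let $d'-1=\lfloor(\log n)/K\rfloor$. Theorem 1 gives $E(n,d)\ge E(n,d')\ge2^{d'-1}n^{-1-o(1)}$. Hence $\limsup\rho<1$. ∎

The table summarizes the results for $d\to\infty$ and $n\ge d$.

| Width | Error $E(n,d)$ |
|---|---|
| $n\le d^K$, $K$ fixed | $\sqrt{d/n}$, up to a factor $O_K(\sqrt{\log d})$ |
| $\log n\ll d$ | $\sqrt d\,n^{-1/2+o(1)}$ |
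| $\log n\asymp d$ | $n^{-\rho}$, with $\rho$ in a compact subset of $(1/2,1)$ |
| $\log n\gg d$ | $\big((1+o(1))\Psi_d(t)/\pi\big)^{d-1}n^{-d/(d-1)}$ |

## 3 Concluding Remarks

The approximation power of $d$MNNs has two transitions. At $\log n\asymp d$, optimized weights begin to achieve a better exponent than sampled weights. At $\log n\asymp d^2$, the base $B$ levels off and the fixed-dimensional behavior takes over.

**Limitations.** The theorems concern the existence of weights in the worst case. They provide neither a training guarantee nor a Gaussian limit. Theorem 1 determines the error itself only up to a factor $\exp(O(d/\sqrt\kappa))$. For polynomial widths, our bounds differ by a factor $O_K(\sqrt{\log d})$.

**Future Work.** We do not determine the exact exponent when $(\log n)/d$ tends to a positive constant. It would also be useful to know how much smaller the error is for particular families, such as logistic models.

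# Appendix

## A Preliminaries

**The functions $W$ and $\Psi_d$.** The function $W$ is symmetric, homogeneous of degree one, and nondecreasing in each argument. Hence $W(\lambda s,z)\le\lambda W(s,z)$ for $\lambda\ge1$. Moreover,
$$\min\{s,z\}\le W(s,z)\le e\min\{s,z\},\qquad W(u,1)\ge e\big(1-e^{-\sqrt u}\big)\quad(u\ge e^4).\tag{1}$$
The first inequality holds because the integrand is at least one on one side of the origin. The second follows by taking $\alpha=1/z$ or $\alpha=-1/s$. For the third, the integral is at least $\sqrt u/e\ge e$ when $\alpha\le u^{-1/2}$. Otherwise it equals $(e^\alpha/\alpha)(1-e^{-\alpha(u+1)})$, and $e^\alpha/\alpha\ge e$.

It follows that $\Psi_d$ is nondecreasing and
$$e^{-1}\min\{t,d\}\le\Psi_d(t)\le\min\{et,d\},\qquad\Psi_d(\lambda t)\le\lambda\Psi_d(t)\quad(\lambda\ge1).\tag{2}$$
Since $W(t,z)\le(z/d)W(t,d)$ for $z\ge d$, the maximum defining $\Psi_d(t)$ is attained at some $z^*\le d$. Taking $z=\sqrt{td}$ and using (1) gives $\Psi_d(t)\sim et$ as $t/d\to0$. Taking $z=d$ gives $\Psi_d(t)\sim d$ as $t/d\to\infty$. So the last assertion of Theorem 1 follows from the preceding ones.

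**Lemma 4 (Normalization).** *If a sum $F$ of at most $n$ neurons satisfies $\|F-A\|\le\varepsilon$, then some admissible network of width $n$ has error at most $3\varepsilon$.*

*Proof.* We have $|F(\mathbf e_k)-1|\le\varepsilon$. Dividing all weights by $1+\varepsilon$ makes them admissible, with linear coefficients in $[0,2\varepsilon]$. Also $F/(1+\varepsilon)-A\in[-2\varepsilon,\varepsilon]$ on $\Delta$. ∎

**Factorization norms.** For a matrix $K$, let $\gamma_2(K)$ be the least $\gamma$ such that $K=UV$, where the rows of $U$ have Euclidean norm at most $\gamma$ and the columns of $V$ have norm at most one. We use the following standard facts (see Matoušek et al., 2020).

- $\gamma_2$ is a norm, and is submultiplicative under tensor and entrywise products.
- It does not increase when rows or columns are deleted or repeated.
- For a block diagonal matrix, it is the maximum over the blocks.

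Let $T_q=(\mathbf 1[i\le j])_{i,j\in[q]}$. This is the square of the triangular Toeplitz matrix with entries $\binom{2j}j4^{-j}$, the coefficients of $(1-x)^{-1/2}$ (see Fichtenberger et al., 2023). These entries are at most $(\pi j)^{-1/2}$ for $j\ge1$, so
$$\gamma_2(T_q)\le2+\frac{\log q}\pi.\tag{3}$$
The same bound holds for the strictly triangular matrix.

For $\mathcal V\subset\mathbb R^N$ and real $D>0$, define
$$\omega_D(\mathcal V)=\min_{\dim H\le D}\ \sup_{v\in\mathcal V}\operatorname{dist}_2(v,H),$$
where $H$ ranges over linear subspaces. If $K$ has $N$ columns, then
$$\omega_D(\text{rows of }K)\le\gamma_2(K)\sqrt{N/D}.\tag{4}$$
Indeed, the squared singular values of $V$ sum to at most $N$, and we take for $H$ the span of its top $\lfloor D\rfloor$ right singular vectors.

## B Proofs of the Upper Bounds

### B.1 Pruning a Network

Let $X=\{x\in[0,1]^d:\max_kx_k=1\}$. By homogeneity, it suffices to bound errors on $X$.

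Define an increasing bijection $\phi$ of $(0,1]$ by
$$\phi\big(2^{-b}(1+v)\big)=2^{-b+v},\qquad b=1,2,\dots,\quad v\in[0,1].$$
It is 2-Lipschitz and fixes the powers of two. The grids $\{\phi(i2^{-L}):i\in[2^L]\}$, $L\ge0$, are nested. The grid of level $L$ has gaps at most $2^{1-L}$ and consists of integer powers of $2^{2^{-L}}$. For every integer $H\ge0$, it has at most $2^{L-H}$ points below $2^{-H}$.

Let $X_L$ consist of the points of $X$ whose coordinates lie in this grid, so $|X_L|\le d2^{Lm}$. An *edge* is a pair $x,x'\in X_L$ in which $x'$ is obtained by raising one coordinate of $x$ by one grid step.

Given $\theta_1,\dots,\theta_N\in[0,1]^d$ with $N\ge64d^2$, put $\mathbf f(x)=(f_{\theta_i}(x))_{i\le N}$ and
$$\mathcal E_L=\{2^L(\mathbf f(x')-\mathbf f(x)):(x,x')\text{ an edge of }X_L\},\qquad|\mathcal E_L|\le d^22^{Lm}.$$
Let $J\ge0$ be the largest integer with $d^22^{Jm}\le N/64$. Then $2^{-J}\le CN^{-1/m}$. Set
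$$D_l=\frac N{128l^2},\qquad S=\sum_{l\ge1}2^{-l}\sqrt l\;\omega_{D_l}(\mathcal E_{J+l}).$$

**Lemma 5 (Partial coloring).** *There is $y\in[-1,1]^N$, with at least $N/2$ entries equal to $\pm1$, such that $\sum_iy_i\|\theta_i\|_1=0$ and*
$$\sup_{x\in X}|\langle y,\mathbf f(x)\rangle|\le Cd^{3/2}N^{-1/m}S.$$

*Proof.* We use the theorem of Lovett and Meka (2015) in the following form. If $v_j\in\mathbb R^N$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le N/16$, then some $y\in[-1,1]^N$ has at least $N/2$ entries $\pm1$ and satisfies $|\langle y,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$. Exact signs and countable families follow from their statement by compactness.

Let $H_l$ attain $\omega_{D_l}(\mathcal E_{J+l})$. Take $c_j=0$ for the vector $(\|\theta_i\|_1)_i$, for $\mathbf f(x)$ with $x\in X_J$, and for a basis of each $H_l$. These are at most $3N/64$ constraints. Take $c_j=4\sqrt{ld}$ for the projections of the vectors of $\mathcal E_{J+l}$ onto $H_l^\perp$. These contribute at most $(N/64)\sum_l2^{lm}e^{-ld}\le N/64$, so the theorem applies.

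For $x\in X$, let $x^L\in X_L$ be obtained by rounding all coordinates up. Then $x^L\to x$, and $x^L$ is joined to $x^{L-1}$ by at most $d$ edges of $X_L$. Since $\langle y,\mathbf f(x^J)\rangle=0$,
$$|\langle y,\mathbf f(x)\rangle|\le\sum_{l\ge1}d\,2^{-J-l}\cdot4\sqrt{ld}\;\omega_{D_l}(\mathcal E_{J+l}).\qquad∎$$

**Lemma 6 (Pruning).** *Let $n\ge128d^2$. Suppose that $S\le K\sqrt{N/n}$ for every system of $N\ge n/2$ weight vectors in $[0,1]^d$. Then $E(n,d)\le Cd^{5/2}Kn^{-1-1/m}$.*

*Proof.* By discretizing $\Lambda$, we can approximate $A$ arbitrarily well by a finite sum of neurons with $\sum_i\|\theta_i\|_1=d$.

Suppose the current sum has $N_0>n$ neurons. The lightest $N=\lceil N_0/2\rceil$ of them have $\|\theta_i\|_1\le2d/N_0$. Apply Lemma 5 to these vectors multiplied by $N_0/(2d)$. Replacing $y$ by $-y$ if needed, at least $N/4$ entries equal $-1$. Now replace each of these $\theta_i$ by $(1+y_i)\theta_i$.

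This preserves nonnegativity and total mass, and leaves at most $7N_0/8$ neurons. The sum changes by at most
$$Cd^{5/2}Kn^{-1-1/m}\sqrt{n/N_0}.$$
Repeat until at most $n$ neurons remain. The errors are dominated by a geometric series, and Lemma 4 finishes the proof. ∎

To estimate $S$, note that for an edge in direction $k$,
$$\mathbf f(x')-\mathbf f(x)=\int_{x_k}^{x'_k}\mathbf g_k(x_{-k}/u)\,du,\qquad\mathbf g_k(\xi)_i=\theta_{ik}\mathbf 1[\xi\le p_i].\tag{5}$$
Here $x_{-k}$ omits coordinate $k$, the inequality is coordinatewise, and $p_i=(\theta_{ik}/\theta_{ij})_{j\ne k}\in[0,\infty]^m$. A ratio with zero denominator is read as $\infty$.

### B.2 A Sharp Factorization of the Orthant Matrix

**Lemma 7.** *Let $s=(\log N)/m\ge1$, $z\ge1$, $q\le e^{s+z}$ and $0<\delta\le1$. Let $P$ be a nonnegative $q^m\times N$ matrix with column sums at most one. Then $T_q^{\otimes m}P=K_0+K_1$, where*
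$$\operatorname{rank}K_0\le\delta N,\qquad\gamma_2(K_1)\le\frac1\delta\Big(\frac W\pi+C\sqrt W\Big)^m,\qquad W=W(s,z).$$

*Proof.* The matrix $P$ is a convex combination of 0/1 matrices with at most one 1 per column. In particular, right multiplication by $P$ does not increase $\gamma_2$.

Put $v=\min\{s,z\}$, $y=s+z$ and $\Sigma(\alpha)=\int_0^ye^{-\alpha u}du$. Then $W=\min_\alpha e^{\alpha v}\Sigma(\alpha)$. At the minimizer $\alpha$, the density $e^{-\alpha u}/\Sigma(\alpha)$ on $[0,y]$ has mean $v\le y/2$. Hence $0\le\alpha\le1/v$ and $\Sigma(\alpha)\le W\le ev$. Set
$$\beta=\frac\alpha{1+\alpha},\qquad b=\lceil e^{\sqrt v}\rceil,\qquad L_0=\Big\lceil\frac y{\log b}\Big\rceil,\qquad\gamma=2+\frac{\log(3b)}\pi,$$
and let $G_L=1+\gamma\sum_{0\le j<L}b^{-\beta j}$ and $G=G_{L_0}$. A change of variables gives $\Sigma(\beta)\le(1+\alpha)\Sigma(\alpha)$. Comparing the sum with an integral,
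$$G\le1+\gamma\Big(1+\frac{\Sigma(\beta)}{\log b}\Big)\le\frac{\Sigma(\alpha)}\pi+C\sqrt v.$$
It follows that $(bG)^\alpha\le1+C/\sqrt v$, and therefore
$$e^{\alpha v}G\,(bG)^\alpha\le W/\pi+C\sqrt W.\tag{6}$$

**Case $s\le z$.** Consider $N$ integer points $p_i$ whose first coordinates lie in an interval of $b^L$ integers, with $L\le L_0$, and whose other coordinates lie in $[b^{L_0}]$. Keeping $b,\beta,L_0$ fixed, we claim for all $N,m\ge1$ that
$$\gamma_2\big((\mathbf 1[\xi\le p_i])_{\xi,i}\big)\le N^\beta G^{m-1}G_L.$$
We use induction on $m$ and then on $L$. The matrix $K'$ that tests only the last $m-1$ coordinates has $\gamma_2(K')\le N^\beta G^{m-1}$; for $m=1$ it is the all-ones matrix. This settles $L=0$.

For $L\ge1$, sort the points by decreasing first coordinate. Cut the list into at most $2b$ consecutive groups of size at most $\max\{1,N/b\}$. At most $b-1$ further cuts put the first coordinates of each group in an interval of $b^{L-1}$ integers.

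The condition $\xi_1\le p_{i1}$ selects an initial segment of the list. Assign $\xi$ to the group of the first unselected point, or to the last group if all are selected. The matrix is then the sum of two matrices:

- the entrywise product of $K'$ with $\mathbf 1[\text{group of }i<\text{group of }\xi]$;
- a block diagonal matrix, with one instance of the problem for each group.

By (3), the first has norm at most $\gamma N^\beta G^{m-1}$. The second has norm at most $(N/b)^\beta G^{m-1}G_{L-1}$ if $N\ge b$, and at most one otherwise. Since $\gamma+b^{-\beta}G_{L-1}\le G_L$ and $\gamma+1\le G_L$, the claim follows.

By convexity, $\gamma_2(T_q^{\otimes m}P)\le N^\beta G^m\le(e^{\alpha v}G)^m$. Take $K_0=0$ and apply (6).

**Case $s>z$.** The matrix $T_q$ is a submatrix of $T_{b^{L_0}}$. Index the latter by strings of $L_0$ digits in base $b$. Write it as $\sum_{0\le j<L_0}T^{(j)}$, according to the most significant position $j$ at which the two indices differ, and include the diagonal in $T^{(0)}$.

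The matrix $T^{(j)}$ depends only on digits in positions at least $j$, so its rank is at most $b^{L_0-j}$. It is block diagonal, and its blocks are triangular $b\times b$ matrices with repeated rows and columns. Thus $\gamma_2(T^{(j)})\le\gamma$.

Expand the tensor power into terms indexed by $(j_1,\dots,j_m)$, and write $|j|=\sum_kj_k$. Define the real number $R$ by $b^{(1-\beta)R}=(be^zG)^m/\delta$. The terms with $|j|>R$ have total rank at most
$$\sum_{|j|>R}b^{L_0m-|j|}\le b^{L_0m-(1-\beta)R}G^m\le\delta N,$$
because $b^{L_0}\le be^{s+z}$. The remaining terms have total norm at most
$$\gamma^m\#\{j:|j|\le R\}\le b^{\beta R}G^m=\delta^{-\alpha}\big(e^{\alpha z}G(bG)^\alpha\big)^m.$$
Multiply both parts by $P$ and apply (6). ∎

### B.3 The Upper Bound in Theorem 1

If $t<4$, then $E\le1$ gives $B\le e^{2t}\le C$. Assume $t\ge4$, and write $\Phi(s)=\Psi_d(s)/\pi+C\sqrt{\Psi_d(s)}$ with $C$ large. We show that
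$$E(n,d)\le d^C\,\Phi(t)^m\,n^{-1-1/m}.\tag{7}$$
Since $\Phi(t)\ge1$, this is trivial for $n<128d^2$. Otherwise consider $N\ge n/2$ weight vectors, and let $s=(\log N)/m\ge1$.

Fix $l\ge1$, and put $L=J+l$, $H=4ld$ and $a=2^{2^{-L}}$. The number of edges whose lower endpoint has a coordinate below $2^{-H}$ is at most
$$d^32^{Lm-H}\le(N/64)\,d\,2^{-3ld}\le D_l/2.$$
We put the vectors of all these edges into the approximating subspace.

For any other edge in direction $k$, split the integral (5) into intervals $[u,au]$. This shows that its vector in $\mathcal E_L$ is a nonnegative combination, of total weight at most two, of the vectors
$$\bar{\mathbf g}_k(\xi)=\frac1{a-1}\int_1^a\mathbf g_k(\xi/\lambda)\,d\lambda,\qquad\xi\in Z^m,\quad Z=a^{\mathbb Z}\cap[2^{-H},2^H].$$
Here $q=|Z|\le3H2^L\le e^{s+z_l}$, where $z_l=\log(12ld\,2^l)$.

On $Z^m$, each function $\xi\mapsto\mathbf 1[\xi\le\lambda p_i]$ is zero or a column of $T_q^{\otimes m}$. The matrix with rows $\bar{\mathbf g}_k(\xi)$ therefore has the form required in Lemma 7. For each $k$, apply that lemma with $\delta=1/(512dl^2)$, and then apply (4) to $K_1$ with $D=\delta N$. The total dimension used is at most $D_l/2+2d\delta N=D_l$. Since $W(s,z_l)\le e^{z_l/d}\Psi_d(s)$, we obtain
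$$\omega_{D_l}(\mathcal E_L)\le2\delta^{-3/2}e^{z_lm/d}\,\Phi(s)^m\le Cd^{5/2}l^4\,2^{l-l/d}\,\Phi(s)^m.$$
Summing over $l$ gives $S\le d^C\Phi(s)^m$.

If $s\ge t$, then (2) gives
$$\Phi(s)^m\le(s/t)^m\Phi(t)^m\le(N/n)^{1/t}\Phi(t)^m.$$
If $s<t$, then $\Phi(s)\le\Phi(t)$. In both cases $S\le d^C\Phi(t)^m\sqrt{N/n}$, and Lemma 6 proves (7).

Finally, $d^{C/m}\le1+C'/\sqrt d$ and $\Psi_d(t)\le e\kappa$. Hence $B\le\Psi_d(t)/\pi+C\sqrt\kappa\le C\kappa$. ∎

### B.4 Proof of Theorem 2(c)

Fix $0<\varepsilon\le1/4$, and put $r=1-\varepsilon$ and $\lambda=1+C\varepsilon^2\log^2(1/\varepsilon)$. For $C$ large,
$$(1-b)^{2r}+2\lambda\big(b(1-b)\big)^r\le\lambda\qquad(0\le b\le1/2).\tag{8}$$
To see this, put $a=1-b$. Then (8) is equivalent to
$$(a^{2r}-a^2)+2\big((ab)^r-ab\big)-b^2\le(\lambda-1)\big(1-2(ab)^r\big).$$
The last factor exceeds $1/4$. Concavity gives $a^{2r}-a^2\le\varepsilon(1-a^2)\le2\varepsilon b$. Separating the cases $u\le\varepsilon^4$ and $u>\varepsilon^4$ gives $u^r-u\le\varepsilon^2+C\varepsilon\log(1/\varepsilon)u$ on $[0,1]$. The left side is thus at most $2\varepsilon^2+C\varepsilon\log(1/\varepsilon)b-b^2\le C\varepsilon^2\log^2(1/\varepsilon)$, which proves (8).

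**Lemma 8 (Rectangle partitions).** *Let $P,Q$ be disjoint finite sets with measures $\mu,\nu$, and let $\prec$ be a linear order on $P\cup Q$. The set $\{(p,q)\in P\times Q:p\prec q\}$ can be partitioned into product sets $R$ with*
$$\sum_R(\mu\times\nu)(R)^r\le\lambda\,\big(\mu(P)\nu(Q)\big)^r.$$

*Proof.* We induct on $|P|+|Q|$. The statement is trivial if a total mass vanishes, so normalize both masses to one. Choose an element $o$ such that the combined mass strictly before it and the combined mass strictly after it are both at most one. By symmetry, assume $o\in P$.

Let $(a,b)$ be the $\mu$- and $\nu$-masses before $o$, and $(a',1-b)$ those after it. Then $a\le1-b$ and $a'\le b$. Use the rectangle $\{p\preceq o\}\times\{q\succ o\}$, and apply induction on both sides of $o$. The resulting sum is at most
$$(1-b)^r\big[(1-a')^r+\lambda a'^r\big]+\lambda\big(b(1-b)\big)^r.$$
The bracket increases with $a'$ on $[0,1/2]$. If $b\le1/2$, the sum is therefore at most the left side of (8). If $a'\le1/2<b$, it is at most that left side evaluated at $1/2$. The same holds if $1/2<a'\le b$, since then $(1-b)(1-a')$, $(1-b)a'$ and $b(1-b)$ are all at most $1/4$. ∎

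Now take points $p_1,\dots,p_N\in[0,\infty]^m$ with the uniform measure $\mu$. Let $v_\xi=(\mathbf 1[\xi\le p_i])_i$, where $\xi$ ranges over a finite set representing all such vectors. We claim that
$$\omega_D(\{v_\xi\})^2\le2N\eta,\qquad\eta=\lambda^{m/r}(D/2)^{1-1/r}.\tag{9}$$

Let $\nu$ be any probability measure on the $\xi$. Apply Lemma 8 to one coordinate at a time, within each rectangle already obtained. This partitions $\{(i,\xi):\xi\le p_i\}$ into rectangles with $\sum(\mu\times\nu)(R)^r\le\lambda^m$. At most $D/2$ rectangles have mass above $(2\lambda^m/D)^{1/r}$, and the others have total mass at most $\eta$.

Let $\Pi$ be the orthogonal projection onto the span of the indicators of the point sets of the large rectangles. Then
$$\sum_\xi\nu_\xi\langle(I-\Pi)v_\xi,v_\xi\rangle\le N\eta.$$
By the minimax theorem, there is a single symmetric matrix $0\preceq\Pi\preceq I$ with trace at most $D/2$ such that $\langle(I-\Pi)v_\xi,v_\xi\rangle\le N\eta$ for every $\xi$. Its eigenvectors with eigenvalue at least $1/2$ span a space of dimension at most $D$. The squared distance of each $v_\xi$ from this space is at most $2N\eta$, which proves (9).

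Multiplying coordinates by $\theta_{ik}\le1$ does not increase $\omega_D$. Apply (9) with $D=D_l/d$ in each direction of (5). Since $\varepsilon\le1/r-1\le1$,
$$\omega_{D_l}(\mathcal E_{J+l})\le C\sqrt d\,l\,\lambda^mN^{(1-\varepsilon)/2}.$$
Lemma 6, or $E\le1$ when $n<128d^2$, now gives
$$E(n,d)\le d^C\exp\big(Cm\varepsilon^2\log^2(1/\varepsilon)\big)\,n^{-(1+\varepsilon)/2}.$$
Choose $\varepsilon=c\tau/\log^2(1/\tau)$, with $c$ so small that $C\varepsilon\log^2(1/\varepsilon)\le\tau/4$. The exponential is then at most $n^{\varepsilon/4}$. ∎

### B.5 Proof of Theorem 2(a)

Sample $\theta_1,\dots,\theta_n$ independently from $\Lambda/d$, and let $F=(d/n)\sum_if_{\theta_i}$. We have $|f_\theta(w)-f_\theta(w')|^2\le\sum_k\theta_k^2(w_k-w'_k)^2$. Gaussian symmetrization and the Sudakov–Fernique inequality on $\Delta\cup\{0\}$ give, with independent standard Gaussians $g_{ik}$,
$$\mathbb E\|F-A\|\le\frac{Cd}n\,\mathbb E\max_k\Big|\sum_ig_{ik}\theta_{ik}\Big|\le\frac{Cd}n\Big(\log d\cdot\mathbb E\max_k\sum_i\theta_{ik}\Big)^{1/2}.$$
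Since $\mathbb E\exp(\sum_i\theta_{ik})\le e^{2n/d}$, the last expectation is at most $\log d+2n/d$. Lemma 4 proves the claim for $n\ge d\log d$. For smaller $n$, it follows from $E\le1$. ∎

## C Proofs of the Lower Bounds

### C.1 From Singular Values to Hard Targets

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $(T_q/q)^{\otimes m}$, where $q\ge2$.

**Lemma 9.** *There is an absolute $C_0\ge1$ with the following property. Let $M\ge1$ be an integer with $n'=n/M^m\ge1$, and assume that $M=1$ or $q^{m-1}\le n'$. If $R$ is an integer with $C_0m^2n'\log q\le R\le q^m$, then*
$$E(n,d)\ge\frac{c\,\sigma_R}{d\,q\,M^{m+1}}.$$

*Proof.* **A large minor.** By Cauchy–Binet, the squares of the $R\times R$ minors of $T_q^{\otimes m}$ sum to at least $(q^m\sigma_R)^{2R}$. There are at most $(eq^m/R)^{2R}$ such minors. So some submatrix $V$, with row set $I$ and column set $J$, satisfies
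$$D:=|\det V|^{1/R}\ge R\sigma_R/e.$$
Also $D\ge1$, since the determinant is a nonzero integer.

**Local tests.** Let $h=1/(2Mq)$. For a *cell* $\nu\in\{0,\dots,M-1\}^m$ and $i\in[q]^m$, let $x(\nu,i)\in[1,e]^m$ have coordinates $e^{h(2q\nu_k+i_k)}$. For homogeneous $F$, define
$$(\mathcal T_\nu F)_i=\frac{F(x(\nu,i),e^h)-F(x(\nu,i),1)}{e^h-1}.$$
Then $\|\mathcal T_\nu F\|_\infty\le2ed\|F\|/h$. Let $\theta(\nu,j)=(1/x(\nu,j),1)$, with the reciprocal taken coordinatewise. All products involved are integer powers of $e^h$, so
$$(\mathcal T_\nu f_{\theta(\nu,j)})_i=\mathbf 1[i\le j].$$

If $M=1$, say that every neuron *belongs* to the only cell, and let $U$ be the space of constant vectors. If $M>1$, say that $f_\theta$ belongs to $\nu$ when all entries of $\theta$ are positive and
$$\log(\theta_d/\theta_k)\in h\,[2q\nu_k,\,2q\nu_k+q]\qquad\text{for all }k\le m.$$
In this case, let $U$ be the span of the functions on $[q]^m$ that omit some variable. In both cases $\dim U\le mn'$, each neuron belongs to at most one cell, and $f_{\theta(\nu,j)}$ belongs to $\nu$.

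The map $\mathcal T_\nu$ sends linear functions to constants, hence into $U$. It also sends every neuron not belonging to $\nu$ into $U$, because one of the following occurs.

- $\theta_d=0$. Then all tests vanish.
- $\theta_ke^{2hq\nu_k}>\theta_d$ for some $k\le m$. Then coordinate $k$ dominates coordinate $d$ at every test point, and all tests vanish.
- $\theta_ke^{h(2q\nu_k+q)}<\theta_d$ for some $k\le m$. Then the tests do not depend on $i_k$.

**Volume comparison.** Fix $\nu$. The map $\theta\mapsto\mathcal T_\nu f_\theta$ is linear on each closed region of the arrangement of hyperplanes $\theta_kx_k=\theta_{k'}x_{k'}$, where $x$ runs over the test points. There are at most $d^2q^m$ hyperplanes, and so at most $(d^2q^m+1)^d$ regions.

Consider the vectors $(\mathcal T_\nu F+u)|_I$, where $F$ is a sum of at most $n'$ neurons and $u\in U$. They lie in a union $\mathcal U_\nu$ of at most $(d^2q^m+1)^{dn'}$ linear subspaces of $\mathbb R^I$, each of dimension at most $3mn'$.

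The set $V[0,1]^J$ lies in $[0,R]^I$ and has volume $D^R$. In any one of the subspaces, the $\ell_\infty$-ball of radius $R+D/8$ has a $D/8$-net of size at most $(3+16R/D)^{3mn'}\le(19R)^{3mn'}$. The points of $[0,R]^I$ within $\ell_\infty$-distance $D/8$ of $\mathcal U_\nu$ therefore have volume at most
$$(d^2q^m+1)^{dn'}(19R)^{3mn'}(D/2)^R\le e^{Cm^2n'\log q}\,2^{-R}D^R<D^R,$$
provided $C_0$ is large. Hence there is $a^\nu\in[0,1]^J$ with $\operatorname{dist}_\infty(Va^\nu,\mathcal U_\nu)>D/8$.

**The target.** The function
$$\frac1{RM^m}\sum_\nu\sum_{j\in J}a^\nu_jf_{\theta(\nu,j)}$$
is at most one at each $\mathbf e_k$. Adding a nonnegative linear function makes it a Pickands function $A$.

Given a network of width $n$, choose a cell $\nu$ to which at most $n'$ of its neurons belong. Then $RM^m\mathcal T_\nu(A-A_\theta)|_I\in Va^\nu-\mathcal U_\nu$. Consequently
$$\frac{2ed}h\,\|A-A_\theta\|\ge\frac D{8RM^m}\ge\frac{\sigma_R}{8eM^m}.\qquad∎$$

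**Lemma 10.** *Let $y=\log q$ and $v,z\ge1$. Suppose that a positive integer $R$ satisfies*
$$m\big(v+\log(ev)\big)\le\log R,\qquad\log(e^2myR)\le m(y-z).$$
*Then $\sigma_R\ge(W(v,z)/\pi)^m/(e^2myR)$.*

*Proof.* The singular values of $T_q$ are
$$\Big(2\sin\frac{(2j-1)\pi}{4q+2}\Big)^{-1}\ge\frac q{\pi j},\qquad j\in[q].$$
Put $W=W(v,z)\in[1,ev]$ and $Y=\log(e^2myR)-m\log W$. It suffices to find $R$ indices $j\in[q]^m$ with $\prod_kj_k\le e^Y$. The hypotheses give $[Y-1,Y]\subset[mv,m(y-z)]$.

Let $\varphi$ be the $m$-fold convolution of $\mathbf 1_{[0,y]}$. For $a\in[v,y-z]$, choose $\alpha$ so that the probability density $e^{-\alpha u}/\Sigma$ on $[0,y]$ has mean $a$. Its $m$-fold convolution $e^{-\alpha u}\varphi(u)/\Sigma^m$ is a log-concave density on $[0,my]$ with mean $ma$. At its mean, a log-concave density on $\mathbb R$ is at least $1/e$ times its supremum (Fradelizi, 1997). Therefore
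$$\varphi(ma)\ge\frac{(e^{\alpha a}\Sigma)^m}{emy}\ge\frac{W(a,y-a)^m}{emy}\ge\frac{W^m}{emy}.$$
By rounding coordinates down, the number of suitable indices is at least
$$\operatorname{vol}\Big\{x\in[1,q]^m:\prod_kx_k\le e^Y\Big\}\ge\int_{Y-1}^Ye^u\varphi(u)\,du\ge\frac{e^{Y-1}W^m}{emy}=R.\qquad∎$$

### C.2 The Lower Bound in Theorem 1

Assume first that $t\ge4$. Let $z^*\le d$ attain $\Psi_d(t)$, and put $z=\max\{1,z^*\}$. For a large absolute constant $C_1\ge e^4$, set
$$T=d(d+C_1+1),\qquad M=\max\{1,\lfloor e^{t-T}\rfloor\},\qquad t'=t-\log M,\qquad n'=e^{mt'}=n/M^m.$$
Then $4\le t'\le T+1$, and $t'\ge T$ if $M>1$. Next set
$$q=\lceil e^{t'+z+C_1}\rceil,\qquad y=\log q,\qquad R=\lceil C_0m^2n'y\rceil,\qquad v=t'-\log(et')\ge1.$$

We check the hypotheses of Lemmas 9 and 10.

- We have $y\le t'+d+C_1+1\le2T$. If $M>1$, then $(m-1)y\le(m-1)t'+T\le mt'$, so $q^{m-1}\le n'$.
- For $C_1$ large, $e^2myR\le CC_0m^3T^2n'\le e^{C_1m}n'$ for every $m\ge1$. Hence $\log(e^2myR)\le m(y-z)$, and in particular $R\le q^m$.
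- We have $m(v+\log(ev))\le mt'\le\log R$.

Since $qM\le Ce^zn^{1/m}$ and $myRM^m\le d^Cn$, the two lemmas give
$$E(n,d)\ge d^{-C}e^{-z}\big(W(v,z)/\pi\big)^mn^{-1-1/m}.$$

Now $W(v,z)\ge(v/t')W(t',z)$. If $M=1$, then $t'=t$. If $M>1$, then $t'/z\ge d+C_1$, and (1) gives $W(t',z)\ge(1-e^{-\sqrt d})W(t,z)$. Also $z/m\le z^*/d+2/m$. Taking $m$-th roots,
$$B\ge d^{-C/m}\Big(1-\frac{\log(et')}{t'}\Big)\big(1-e^{-\sqrt d}\big)\frac{\Psi_d(t)}\pi.$$
Because $t'\ge\max\{4,\min\{t,d\}\}$, each of the first three factors lies between $\max\{c,1-C/\sqrt\kappa\}$ and one. By (2), we get $B\ge c\kappa$ and $B\ge\Psi_d(t)/\pi-C\sqrt\kappa$.

If $t<4$, then $B^m\ge E(n,d)\ge E(\lceil e^{4m}\rceil,d)\ge c^m$ by the case just proved. Both $\kappa$ and $\Psi_d(t)$ are bounded in this range, so the same conclusions hold. Together with Appendix B.3, this proves Theorem 1. ∎

### C.3 Proof of Theorem 2(b)

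**Proposition 11.** *Let $2\le r\le d$ and $d\le n\le\binom dr/256$. Every admissible network of width $n$ has error at least $c^r\sqrt{d/n}$ for the Pickands function*
$$A(x)=\binom{d-1}{r-1}^{-1}\sum_{I\subset[d],\,|I|=r}\ \max_{k\in I}x_k.$$

*Proof.* Let $\varepsilon=\|A-A_\theta\|$. Decomposing each $\theta_i$ into its level sets gives
$$A_\theta(\mathbf 1_S)=\sum_{I\ne\emptyset}a_I\,\mathbf 1[I\cap S\ne\emptyset],\qquad a_I\ge0,\quad\sum_{I\ni k}a_I=1.$$
The level sets of one neuron are nested, and the linear term contributes only singletons. So at most $n$ sets of size $r$ have $a_I>0$.

Let $a_I^*$ be the corresponding coefficients of $A$. Put $p_I=a_I-a_I^*$ and $P(z)=\sum_Ip_I\prod_{k\in I}z_k$. Then
$$P(\mathbf 1_{[d]\setminus S})=(A_\theta-A)(\mathbf 1)-(A_\theta-A)(\mathbf 1_S).$$
By multilinearity, $|P|\le2d\varepsilon$ on $[0,1]^d$.

**Concentration on degree $r$.** We have
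$$\sum_Ia_I\big(2^{-|I|}-2^{-r}\big)^2=P(\tfrac14\mathbf 1)-2^{1-r}P(\tfrac12\mathbf 1)+4^{-r}P(\mathbf 1)\le4d\varepsilon.$$
Hence $\sum_{|I|\ne r}a_I\le4^{r+2}d\varepsilon$. The degree-$r$ part $P_r$ of $P$ is therefore bounded in absolute value on $[0,1]^d$ by $\eta=4^{r+3}d\varepsilon$. From now on, $I$ ranges over sets of size $r$.

**A mixed-norm inequality.** The argument of Bohnenblust and Hille (1931) gives
$$\sum_k\|(p_I)_{I\ni k}\|_2\le C^r\eta.\tag{10}$$
For completeness, assign the coordinates independently and uniformly to classes $V_1,\dots,V_r$. Let $Q$ consist of the terms of $P_r$ that meet every class. Inclusion–exclusion over the classes gives $|Q|\le2^r\eta$ on $[0,1]^d$. Since $Q$ is linear in each class, $|Q|\le4^r\eta$ on $[-1,1]^d$.

Write $Q=\sum_{k\in V_1}z_kQ_k$. Optimizing the signs on $V_1$ shows that $\sum_{k\in V_1}|Q_k|\le4^r\eta$ for every choice of the other signs. A polynomial $g$ of degree at most $r$ in uniform signs satisfies $\|g\|_2\le e^r\|g\|_1$ (O'Donnell, 2014, Theorem 9.22). So the Euclidean norms of the coefficient vectors of the $Q_k$ sum to at most $(4e)^r\eta$.

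For $k\in I$, the event that $k\in V_1$ and $I$ meets every class has probability $(r-1)!/r^r\ge e^{-r}/r$. Averaging over the classes and applying Jensen's inequality proves (10).

**Using sparsity.** If $r\eta>d/2$, then $\varepsilon\ge c^r\ge c^r\sqrt{d/n}$, and we are done. Otherwise the numbers $w_k=\sum_{I\ni k}a_I\le1$ satisfy
$$\sum_kw_k=d+rP_r(\mathbf 1)\ge d/2.$$
At most $d/4$ coordinates lie in more than $4rn/d$ sets with $a_I>0$. The other coordinates have total weight at least $d/4$, so Cauchy–Schwarz gives
$$\sum_k\|(a_I)_{I\ni k}\|_2\ge\frac d8\sqrt{\frac d{rn}}.$$
On the other hand,
$$\sum_k\|(a_I^*)_{I\ni k}\|_2=d\sqrt{\frac d{r\binom dr}}\le\frac d{16}\sqrt{\frac d{rn}}.$$
The triangle inequality and (10) give $\varepsilon\ge c^r\sqrt{d/n}$. ∎

To deduce Theorem 2(b), take $t_0\le e^{-3}$ so small that $t\le t_0$ and $n\ge d$ force $n\ge256$. Then $1/t\le n$, and the integer $r=\lceil2\log n/\log(1/t)\rceil$ satisfies
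$$2\le r\le\frac{3\log n}{\log(1/t)}\le\log n\le td.$$
Thus $\binom dr\ge(d/r)^r\ge t^{-r}\ge n^2\ge256n$. Proposition 11 applies, and $c^r\ge n^{-C/\log(1/t)}$. ∎
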